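# Perfectly secret key-cast from finitely many fair bits can fail with three eavesdropping nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In key-cast, the nodes of an acyclic network draw independent randomness, and the terminals must agree on a key that is hidden from an eavesdropper. Langberg and Effros characterized positive rate against one eavesdropping node and showed that perfectly secret binary linear codes suffice. We determine how many colluding nodes this conclusion tolerates. Throughout, decoding is exact and each node draws from a finite sample space.

For two nodes the conclusion holds: every network with positive rate under vanishing leakage has a perfectly secret binary linear code. For three or more nodes it fails, even if nonlinear codes are allowed. We construct a network that has positive rate with exponentially small leakage, but in which no code using finitely many fair bits produces even one perfectly secret bit. More generally, every finite-alphabet source of randomness fails in the same way on some network. The converse is a counting argument modulo a prime. It leaves open whether these networks have perfect codes with other probabilities, such as those obtained by unbounded rejection sampling.

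## I. Introduction

A shared secret key is the starting point of many cryptographic and distributed protocols. The *key-cast* problem, introduced by Langberg and Effros [2], asks when such a key can be created over a noiseless network. The nodes hold independent random bits, and the key may be any function of these bits that all terminals can compute and the eavesdropper cannot learn.

In [1], Langberg and Effros characterize the networks that support positive rate when every node may generate bits and the eavesdropper controls one non-terminal node. Whenever key-cast is possible, their scheme achieves it with finitely many fair bits, additions over $GF_2$, and no leakage at all. In this work we ask how far this conclusion extends to a coalition of $t$ nodes.

Perfect secrecy from linear codes is familiar in secure network coding, beginning with Cai and Yeung [4]. For key-cast against several nodes, Sayyari and Langberg [3] give perfectly secret codes under vertex-connectivity assumptions. For wiretap networks, weak and strong secrecy give the same rates [5], [6], and for *linear* codes so does perfect secrecy [6]. Linear codes can fall short of network capacity [7], and exact constraints on random variables can have consequences that approximate ones lack [8]. These results do not say whether perfect secrecy can rule out key-cast altogether. We study two questions, made precise in Section II.

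**Question 1 (Binary codes).** *For which $t$ does positive rate with vanishing leakage imply the existence of a perfectly secret binary linear code?*

**Question 2 (General codes).** *For larger $t$, can perfect secrecy be recovered by using nonlinear codes, or by replacing fair bits with another fixed source of randomness?*

**• Two nodes.** The implication in Question 1 holds for $t\le 2$ (Theorem III.1). A coalition cuts certain sets of nodes off from the terminals. Padding lets it learn only the sum of the bits in each such set. For two nodes, if these sums determine the total sum, then the key of every code is exposed.

**• Three nodes.** For every $t\ge3$ the implication fails, and the answer to Question 2 is negative for codes that draw finitely many samples (Theorem IV.1 and Corollary IV.1). Given a prime $p$, we build a network around a $p\times p$ grid of sources. A combinatorial invariant gives it positive rate with exponentially small leakage. For a perfect code, we evaluate one sum in two ways. Secrecy makes the sum vanish, while a cyclic symmetry determines it modulo $p$. The two evaluations agree only if $1/p$ is an integer polynomial in the probabilities used by the nodes. For $p=3$, this excludes fair bits.

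Finitely many fair bits cannot produce a uniform element of a three-element set (see, e.g., [9]). Our task asks for no such element: the key may be a single bit, and the code may have any form. The need for the prime 3 comes from the topology of the network.

Several tools are borrowed. The padding in Section III follows [1] and standard private summation [13]. Our exchange arguments are the rectangle arguments of communication complexity [14], and our last coding step is privacy amplification [12]. Counting modulo $p$ through a cyclic shift is the device in McKay's proof of Cauchy's theorem [10], also used for graph homomorphisms in [11].

Section II gives the model. Section III treats $t\le2$, and Section IV treats $t\ge3$. Section V lists open problems.

## II. Model

We use the model of [1], with coalitions in place of single nodes.

**• Key-cast instance:** An instance $\mathcal I=(G,D,t)$ consists of a finite acyclic directed graph $G=(V,E)$, a nonempty set $D$ of terminals without outgoing edges, and an integer $t\ge1$. A *coalition* is a set $U\subseteq V\setminus D$ with $|U|\le t$.

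**• Key-codes:** Each node $v$ independently draws $M_v$ from a finite set $\Omega_v$, according to a distribution $\mu_v$ of full support. An *outcome* is a value of $(M_v)_{v\in V}$. The *view* of $v$ consists of $M_v$ and its incoming messages, and its outgoing messages are arbitrary functions of its view. Each terminal computes an output from its view. On every outcome, all outputs must equal a common value $K$. We write $X_U$ for the joint view of $U$. The code has *blocklength* $n$ if every edge alphabet has size at most $2^n$.

**• Randomness:** In a *fair-bit code*, each $M_v$ is a finite string of independent uniform bits. The *ring* of a code is the subring $\Lambda\subseteq\mathbb R$ generated by 1 and all the probabilities $\mu_v(x)$. For a fair-bit code, $\Lambda\subseteq\mathbb Z[1/2]$.

In [1], the supply of bits is unlimited. We place no bound on how many bits a code uses, but require the number to be finite. By König's lemma, this covers every node that reads from an infinite stream and halts on all streams. It does not cover nodes that halt only with probability one.

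**Definition II.1 (Perfect code).** A key-code is *perfect* if $K$ is uniform on a set of at least two values and $I(K;X_U)=0$ for every coalition $U$. The blocklength is unrestricted.

**Definition II.2 (Positive rate with vanishing leakage).** An instance has *positive rate with vanishing leakage* if there is a sequence of fair-bit codes with blocklengths $n\to\infty$ and uniform keys such that $\liminf H(K)/n>0$ and $\max_U I(K;X_U)\to0$.

In these terms, our questions read as follows.

**Question 1.** *For which $t$ does every instance satisfying Definition II.2 have a perfect fair-bit code that is linear over $GF_2$?*

**Question 2.** *Is there a finite-alphabet distribution such that every instance satisfying Definition II.2 has a perfect code in which each node draws finitely many independent samples from that distribution?*

## III. Answering Question 1

This section proves the positive part of the answer. The negative part, for $t\ge3$, follows from Section IV.

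### A. Preliminary notation and definitions

Let $\mathrm{An}(v)$ be the set of nodes with a directed path to $v$, including $v$. For a set $J$, let $\mathrm{An}(J)=\bigcup_{v\in J}\mathrm{An}(v)$. A *component* of a set of nodes is a connected component of the subgraph it induces, with directions ignored. For a coalition $U$, put
$$S_U=\Big(\bigcap_{d\in D}\mathrm{An}(d)\Big)\setminus U .$$

**Definition III.1 (Exposed set).** A component $C$ of $\mathrm{An}(d)\setminus U$ is *cut off* from terminal $d$ if $d\notin C$. In that case the set $C\cap S_U$ is *exposed* to $U$.

### B. Statement of main theorem for Section III

**Theorem III.1.** *For an instance with $t\le2$, the following are equivalent.*

1. *The instance has positive rate with vanishing leakage.*
2. *There is a key-code in which no coalition's view determines $K$.*
3. *For every coalition $U$, the all-ones vector in $GF_2^{S_U}$ is outside the span of the indicator vectors of the sets exposed to $U$.*
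4. *The instance has a perfect fair-bit code that is linear over $GF_2$.*

Condition 3 can be checked in polynomial time. For $t=1$, the equivalence of conditions 3 and 4 is another form of the characterization in [1].

### C. The padding protocol

**Protocol III.1 (Padding against a fixed coalition $U$).** Each $s\in S_U$ draws a bit $m_s$. Set $m_v=0$ for all other nodes. For each terminal $d$, do the following with fresh randomness.

- On each edge with both ends in $\mathrm{An}(d)\setminus U$, the tail sends a uniform pad bit to the head.
- Each $v\in\mathrm{An}(d)\setminus U$ computes $q_v$, the sum of $m_v$ and the pads on its incident edges. If $v\ne d$, it routes $q_v$ to $d$.
- Terminal $d$ adds all the $q_v$ and obtains $K_U=\sum_{s\in S_U}m_s$.

**Claim III.1.** *If $U$ satisfies condition 3, then $K_U$ is uniform and independent of $X_U$.*

*Proof.* The coalition sees no pad, and for each $d$ it sees at most the values $q_v$ with $v\neq d$. Condition on all the $m_s$. On each component $C$ of $\mathrm{An}(d)\setminus U$, the vector $(q_v)_{v\in C}$ is uniform subject to having sum $\sum_{v\in C}m_v$. These vectors are independent across components and terminals. Omitting $q_d$ removes the constraint on the component of $d$.

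Thus the conditional law of $X_U$ depends only on the sums of the $m_s$ over exposed sets. By condition 3, $K_U$ is uniform and independent of these sums. ∎

### D. Proof of Theorem III.1

Repeating a perfect code gives 4 ⇒ 1. Also 1 ⇒ 2, since eventually $I(K;X_U)<H(K)$ for every $U$. For 3 ⇒ 4, run Protocol III.1 independently for every coalition and set $K=\sum_U K_U$. By Claim III.1, the term $K_U$ hides $K$ from $U$.

It remains to prove 2 ⇒ 3. Suppose that, for some $U$, the all-ones vector is the sum of the indicators of distinct exposed sets. Take any code and two outcomes $x,x'$ with the same $X_U$. We show that they have the same key.

The outcomes agree on $U$. Any node outside $S_U\cup U$ fails to reach some terminal, so its randomness does not affect $K$. With the randomness of $U$ fixed, we may therefore write $K=\kappa(x_{S_U})$.

**A partition of $S_U$.** Let $C$ be cut off from $d$, and call $J=U\cap\mathrm{An}(d)$ its *type*. Every directed path from $C$ to $d$ meets $J$, so $C$ is a component of $\mathrm{An}(J)\setminus U$. In particular, components of the same type are equal or disjoint. Call the components of $\mathrm{An}(U)\setminus U$ *regions*. Each cut-off component lies in a region, and one with $|J|=2$ is a whole region.

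Consider a region that is not a cut-off component with $|J|=2$. Each of its nodes in $S_U$ belongs to at most two sets in the sum, one for each node of $U$. It belongs to an odd number of them, hence to exactly one. So $S_U$ is partitioned into sets $C\cap S_U$, where $C$ is either a cut-off region with $|J|=2$ or a cut-off component with $|J|=1$.

**Exchanging regions.** Every edge entering a region comes from $U$. By induction along a topological order, any outcome that agrees with $x$ on $U$, and with one of $x,x'$ on each whole region, gives the same $X_U$.

Starting from $x$, replace the randomness of the cut-off regions with $|J|=2$ by that of $x'$, one region at a time. If $C$ is cut off from $d$, all edges from $C$ to $\mathrm{An}(d)\setminus C$ end in $U$. Hence the replacement on $C$ changes neither the view of $d$ nor the key.

**Exchanging the other components.** Let $C$ be cut off from $d$ with type $\{u\}$. An edge entering $C$ would have to come from $u$, which is impossible because $C\subseteq\mathrm{An}(u)$ and $G$ is acyclic. So the messages from $C$ to $u$ depend only on the randomness in $C$, and they agree under $x$ and $x'$. These are the only messages through which $C$ influences $d$. Consequently
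$$\kappa(x_{C\cap S_U},z)=\kappa(x'_{C\cap S_U},z)\quad\text{for every }z.$$
Exchanging the remaining parts of the partition one at a time gives $\kappa(x_{S_U})=\kappa(x'_{S_U})$. ∎

## IV. Answering Question 2

We first turn a family of sets into a network. We then give one condition on the family that yields positive rate and another that obstructs perfect codes. Finally, we construct a family satisfying both.

### A. Preliminary notation and definitions

**Definition IV.1 (Block family).** A *block family* $\mathcal F$ on a finite set $S$ is a collection of subsets of size at least two, called *blocks*. Each block $B$ has a label $L(B)\subseteq\{1,2,3\}$ of size one or two. We require that
$$B\cap B'\neq\emptyset\ \text{ and }\ L(B')\subseteq L(B)\quad\Longrightarrow\quad B'\subseteq B. \tag{1}$$

**Definition IV.2 (Jammed family).** A *flip* of $z\in\{0,1\}^S$ chooses a block on which $z$ is constant and complements $z$ on that block. The family is *jammed* if no sequence of flips leads from the all-zero vector $\mathbf 0$ to the all-one vector $\mathbf 1$.

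**Definition IV.3 (The instance $\mathcal I(\mathcal F,t)$).** For $t\ge3$, the network has the following nodes and edges.

- *Sources and hubs.* There is a source for each $s\in S$, and there are $t$ hubs $u_1,\dots,u_t$.
- *Links.* For each block $B$, write $L(B)=\{i,j\}$, allowing $i=j$, and order the elements of $B$. Each consecutive pair $s,s'$ is a *link* with its own pad node and two relays. One relay receives from $s$ and the pad node, and sends to $u_i$. The other receives from $s'$ and the pad node, and sends to $u_j$.
- *Terminals.* For each block $B$, terminal $d_B$ receives from the hubs $u_k$ with $k\in L(B)$ and from the sources in $S\setminus B$. For each $k\le t$, terminal $d_k$ receives from $u_k$ and from all sources.
- *Spare nodes.* Two spare nodes are attached to each hub $u_k$. Each sends to $u_k$ and to every terminal that does not receive from $u_k$.

### B. Statement of main theorem for Section IV

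**Theorem IV.1.** *For every $t\ge3$ and every finite nonempty set $\Pi$ of primes, there is an instance with coalition size $t$ and $O(t+\sum_{p\in\Pi}p^2)$ nodes such that:*

1. *it has positive rate with vanishing leakage, and the leakage is $2^{-\Omega(n)}$;*
2. *the ring of every perfect key-code for it contains $1/p$ for every $p\in\Pi$.*

The rate and the exponent in part 1 depend on the instance. Part 2 applies to arbitrary encoders and edge alphabets.

**Corollary IV.1.** *For every $t\ge3$, each of the following holds for some instance that has positive rate with vanishing leakage.*

*(a) There is no perfect fair-bit code.*

*(b) For no prime power $q$ is there a perfect code in which the nodes draw finitely many independent uniform symbols from $GF_q$.*

*(c) Given in advance any finitely many finite-alphabet distributions, with arbitrary real probabilities, there is no perfect code in which the nodes draw finitely many independent samples from them.*

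### C. The flip protocol

Suppose $\mathcal F$ is jammed. Define $h(z)=0$ if $z$ can be reached from $\mathbf 0$ by flips, and $h(z)=1$ otherwise. Flips are reversible, so they preserve $h$. Moreover $h(\mathbf 0)=0$ and $h(\mathbf 1)=1$.

**Protocol IV.1.** Let $\ell$ be the number of rounds, and put $\delta=2^{1-|S|}$ and $m=\lfloor\delta\ell/4\rfloor$. Fix a binary $m\times\ell$ matrix $\Gamma$, chosen below.

- In round $\tau$, each source $s$ sends a fresh bit $z_\tau(s)$ on all its edges. Each pad node sends a fresh uniform element of $\mathbb Z_4$ to its two relays.
- Each relay sends the sum of its two inputs modulo 4.
- Each spare node draws one $m$-bit string and sends it on all its edges.
- Each hub forwards everything it receives.

The key is the sum over $GF_2$ of $\Gamma\,(h(z_1),\dots,h(z_\ell))^{\mathsf T}$ and all the spare strings.

**Claim IV.1.** *If $\mathcal F$ is jammed, then $\mathcal I(\mathcal F,t)$ has positive rate with leakage $2^{-\Omega(n)}$.*

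*Proof.* **Decoding.** Every terminal receives all the spare strings, and each $d_k$ receives every $z_\tau$. Terminal $d_B$ receives $z_\tau$ outside $B$, and it learns $z_\tau(s)-z_\tau(s')$ modulo 4 for each link of $B$.

If one of these differences is nonzero, then together they determine $z_\tau$ on $B$. Otherwise $z_\tau$ is constant on $B$, and its two possible values differ by a flip. In both cases $d_B$ obtains $h(z_\tau)$. The key is uniform because of the spare strings.

**Coalitions that miss a hub.** A coalition with $j<t$ hubs has at most $t-j$ other nodes. It therefore misses one of the $2(t-j)$ spare nodes attached to the remaining hubs. It never sees that node's string, so its view is independent of $K$.

**The coalition of all hubs.** For each link and round, the hubs see a uniformly random pair in $\mathbb Z_4^2$ with difference $z_\tau(s)-z_\tau(s')$. Let $J$ be the set of rounds with $z_\tau\in\{\mathbf 0,\mathbf 1\}$. Each round lies in $J$ independently with probability $\delta$.

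Give the hubs $J$ and all $z_\tau$ with $\tau\notin J$, in addition to their view. The bits $h(z_\tau)$ with $\tau\in J$ remain independent and uniform. So $K$ is conditionally uniform whenever the columns of $\Gamma$ indexed by $J$ have rank $m$. For a uniformly random $\Gamma$, a union bound over nonzero combinations of rows shows that this fails with probability at most
$$2^m\,\mathbb E\big[2^{-|J|}\big]=2^m(1-\delta/2)^\ell\le2^{-m}.$$
Fix a matrix that achieves this bound. The leakage is then at most $m2^{-m}$. Every edge carries $O(\ell)$ bits and $m=\Theta(\ell)$, which proves the claim. ∎

### D. Two claims for the converse

Let $\Omega_X=\prod_{s\in X}\Omega_s$ for $X\subseteq S$. We write $\mu$ for the product distribution on any such set. Given a function $f$ on $\Omega_S$, write $x\equiv_X x'$ if
$$f(x_X,z)=f(x'_X,z)\quad\text{for all }z\in\Omega_{S\setminus X}.$$
Call the equivalence class of $x$ its *$X$-class*. It depends only on $x_X$. Two facts follow directly from the definition.

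- **(F1)** If $X$ and $X'$ are disjoint, then the $X$-class and the $X'$-class together determine the $(X\cup X')$-class.
- **(F2)** If $X\subseteq X'$ and the coordinates in $X'\setminus X$ are held fixed, then the $X$-class determines the $X'$-class.

**Claim IV.2.** *Suppose $\mathcal I(\mathcal F,t)$ has a perfect code, and let $x\in\Omega_S$ be the randomness of its sources. Then there is a function $f$ such that $f(x)$ is uniform on at least two values and is independent of the tuple of $B$-classes of $x$, $B\in\mathcal F$.*

*Proof.* Every hub, relay, pad node and terminal fails to reach some terminal $d_k$. For pad nodes this uses $t\ge3$. Hence $K=F(x,y)$ for some function $F$, where $y$ is the randomness of the spare nodes.

Fix a value $y^*$ and set $f(x)=F(x,y^*)$. Let $\mathcal E$ be the event that every spare node sends its hub the same message as under $y^*$. A spare node attached to $u_k$ influences $d_k$ only through that message. Changing the spare nodes one at a time therefore shows that $K=f(x)$ on $\mathcal E$.

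The event $\mathcal E$ has positive probability, is independent of $x$, and is determined by the hubs' view. Conditioned on $\mathcal E$, the key is thus still uniform and independent of that view. It suffices to show that the hubs' view determines every $B$-class.

Let $N_B$ consist of:

- the sources in $B$;
- the relays that receive from these sources and send to a hub indexed by $L(B)$;
- the pad nodes of those relays.

No edge enters $N_B$ from outside. We check that every edge from $N_B$ to $\mathrm{An}(d_B)\setminus N_B$ ends at a hub. This is immediate for sources and relays. Suppose a pad node in $N_B$, belonging to a link of $B'$, has both relays in $\mathrm{An}(d_B)$. Then $L(B')\subseteq L(B)$ and $B'$ meets $B$. By (1), $B'\subseteq B$, so both relays are in $N_B$.

Now take two outcomes with the same hub view, and with source values $x$ and $x'$. Their restrictions to $N_B$ produce the same messages to the hubs. These restrictions can therefore be interchanged, whatever the other nodes draw, without changing the view of $d_B$. Hence $x\equiv_Bx'$. ∎

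The next claim contains the counting argument.

**Claim IV.3.** *Let $p$ be prime. Let $S=A_1\sqcup A_2\sqcup Y$ and $W\subseteq Y$, and take partitions*
$$Y=\bigsqcup_{i\in\mathbb Z_p}Y_i,\qquad W=\bigsqcup_{j\in\mathbb Z_p}W_j .$$
*Suppose that, for $x\sim\mu$, the value $f(x)$ is uniform on at least two values and is independent of the tuple of classes of $x$ for the sets*
$$A_1\cup A_2,\qquad W,\qquad A_1\cup Y_i\ \ (i\in\mathbb Z_p),\qquad A_2\cup W_j\ \ (j\in\mathbb Z_p). \tag{2}$$
*Then every subring $\Lambda$ of $\mathbb R$ containing 1 and the source probabilities contains $1/p$.*

*Proof.* Write $x=(a,b,y)$ according to $S=A_1\sqcup A_2\sqcup Y$. Partition $\Omega_S$ into *cells* according to the classes for the three sets $A_1\cup Y$, $W$ and $A_2\cup W$. The function $f$ is constant on each cell. Indeed, if $(a,b,y)$ and $(a',b',y')$ lie in one cell, then using the three sets in order gives
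$$f(a,b,y)=f(a',b,y')=f(a',b,y'_{Y\setminus W},y_W)=f(a',b',y').$$

Fix a cell $Q$. Its indicator is a product
$$\psi_1(a,y)\,\psi_0(y_W)\,\psi_2(b,y_W)$$
of indicators of one class for each of the three sets. Let $k_0$ be the value of $f$ on $Q$, and let $k_1$ be another of its values. Put
$$\varphi(x)=\mathbf 1[f(x)=k_0]-\mathbf 1[f(x)=k_1].$$
Then $\mathbb E\varphi=0$, and $\varphi=1$ on $Q$.

Consider a tuple $\mathbf y=(y^g)_{g\in\mathbb Z_p}$ of elements of $\Omega_Y$. For each $g$, form two mixtures:

- $\rho^g\in\Omega_Y$ agrees with $y^{g+i}$ on $Y_i$, for every $i$;
- $\sigma^g\in\Omega_W$ agrees with $y^{g+j}$ on $W_j$, for every $j$.

Define
$$Z=\sum_{a,b,\mathbf y}\mu(a)\mu(b)\prod_{g\in\mathbb Z_p}\Big[\mu(y^g)\,\varphi(a,b,y^g)\,\psi_0(y^g_W)\,\psi_1(a,\rho^g)\,\psi_2(b,\sigma^g)\Big]. \tag{3}$$

**Secrecy gives $Z=0$.** Fix $y^g$ for all $g\ne0$, and sum over $x=(a,b,y^0)$. This partial sum is a constant times $\mathbb E[\varphi(x)\lambda(x)]$, where $\lambda$ is the product of the following factors.

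- The factor $\varphi(a,b,y^g)$, for $g\ne0$, depends only on the $(A_1\cup A_2)$-class of $x$.
- The factor $\psi_0(y^g_W)$ depends only on the $W$-class of $x$ if $g=0$, and is constant otherwise.
- The factor $\psi_1(a,\rho^g)$ involves $x$ only on $A_1\cup Y_{-g}$. By (F2), it depends only on the class of $x$ for that set.
- In the same way, $\psi_2(b,\sigma^g)$ depends only on the $(A_2\cup W_{-g})$-class of $x$.

So $\lambda$ is a function of the classes listed in (2). By independence, $\mathbb E[\varphi\lambda]=\mathbb E\varphi\cdot\mathbb E\lambda=0$. Hence $Z=0$.

**Symmetry gives $Z$ modulo $p$.** The shift $(y^g)_g\mapsto(y^{g+1})_g$ permutes the $p$ brackets in (3), so it preserves each summand. Every summand lies in $\Lambda$. Since $p$ is prime, every nonconstant tuple $\mathbf y$ has an orbit of size $p$, and these orbits contribute an element of $p\Lambda$.

For a constant tuple $y^g=y$, we have $\rho^g=y$ and $\sigma^g=y_W$. The summand is then $\mu(a)\mu(b)\mu(y)^p$ if $(a,b,y)\in Q$, and zero otherwise. As $Z=0$, we obtain
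$$\sum_{(a,b,y)\in Q}\mu(a)\mu(b)\mu(y)^p\in p\Lambda .$$

This holds for every cell. Summing over the cells gives $\sum_y\mu(y)^p\in p\Lambda$. By the multinomial theorem,
$$1=\Big(\sum_y\mu(y)\Big)^p\equiv\sum_y\mu(y)^p\equiv0\pmod{p\Lambda}.$$
Thus $1/p\in\Lambda$. ∎

### E. The block family

For $r\ge1$, define an edge-colored tree $T_r$. Start with a path $v_0,\dots,v_{2r-2}$ whose edges are colored alternately 2 and 3. At each $v_{2i}$, attach a *leg*: a path of four new edges colored $1,2,3,1$. Call its far end *port* $i$. The tree has three properties.

- **(T1)** Edges with a common vertex have different colors. The only edge at a port has color 1.
- **(T2)** Deleting any one port leaves a tree with a perfect matching. For port $i$, match $v_{2i}$ and the three remaining vertices of its leg in two pairs. Match the four new vertices of every other leg in two pairs. What remains is two paths, each with an even number of vertices.
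- **(T3)** Let $\varepsilon(v)=(-1)^{\mathrm{dist}(v,v_0)}$. The ends of each edge have opposite signs, every port has sign $+1$, and $\sum_v\varepsilon(v)=1$.

The ground set $S$ of the family $\mathcal F_\Pi$ is a disjoint union of the following parts. There is one copy $T^*$ of $T_{|\Pi|}$, with ports $e_p$ for $p\in\Pi$. In addition, for each $p\in\Pi$ there are:

- a grid $W^p=\{w_{ij}:i,j\in\mathbb Z_p\}$;
- a copy $A_1^p$ of $T_p$, with ports $a_i$;
- a copy $A_2^p$ of $T_p$ in which colors 1 and 2 are exchanged, with ports $b_j$.

We suppress $p$ in the names $w_{ij},a_i,b_j$. The blocks are as follows, with the last three lines repeated for each $p\in\Pi$.

| Block | Label |
|---|---|
| the two ends of a tree edge of color $k$ | $\{k\}$ |
| row $i$: $\{a_i\}\cup\{w_{ij}:j\in\mathbb Z_p\}$, together with $e_p$ if $i=0$ | $\{2,3\}$ |
| column $j$: $\{b_j\}\cup\{w_{ij}:i\in\mathbb Z_p\}$ | $\{1,3\}$ |
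| the two sets $W^p$ and $A^p=A_1^p\cup A_2^p$ | $\{1,2\}$ |

We verify condition (1). Distinct blocks with the same label are disjoint, so only the case of a tree edge $B'$ and a block $B$ with a two-element label remains. A tree edge that meets a row has color 1, and one that meets a column has color 2. In neither case is $L(B')\subseteq L(B)$. No tree edge meets $W^p$, and one that meets $A^p$ is contained in it.

**Claim IV.4.** *The family $\mathcal F_\Pi$ is jammed.*

*Proof.* Follow a sequence of flips from $\mathbf 0$. Give each block a counter, initially zero. Increase it when the block is flipped from zeros to ones, and decrease it on the reverse flip. At all times, $z(s)$ is the sum of the counters of the blocks containing $s$.

Fix $p$. Let $r_i,c_j,\omega,\alpha$ be the counters of row $i$, column $j$, $W^p$ and $A^p$, respectively. Then
$$z(w_{ij})=r_i+c_j+\omega\in\{0,1\}. \tag{4}$$
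So either all the $r_i$ are equal or all the $c_j$ are equal, since otherwise two of the values in (4) would differ by at least 2. In particular, one of $\sum_ir_i$ and $\sum_jc_j$ is divisible by $p$.

By (T3), the tree edges cancel in signed sums, leaving
$$\sum_{v\in A_1^p}\varepsilon(v)z(v)=\alpha+\sum_ir_i,\qquad \sum_{v\in A_2^p}\varepsilon(v)z(v)=\alpha+\sum_jc_j. \tag{5}$$
Suppose $\alpha$ is about to drop from 0 to $-1$. Then $z$ is all ones on $A^p$, so (5) gives $\sum_ir_i=\sum_jc_j=1$. Neither sum is divisible by $p$, a contradiction. Hence $\alpha\ge0$ at all times.

Suppose now that the sequence reaches $\mathbf 1$. By (4), all the $r_i$ then have a common value $r^{(p)}$. By (5), $\alpha+p\,r^{(p)}=1$, and so $r^{(p)}\le0$. This holds for every $p\in\Pi$. But the signed sum over $T^*$ gives $\sum_{p\in\Pi}r^{(p)}=1$, a contradiction. ∎

### F. Proof of Theorem IV.1 and Corollary IV.1

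*Proof of Theorem IV.1.* Take the instance $\mathcal I(\mathcal F_\Pi,t)$. The sizes of its blocks sum to $O(\sum_{p\in\Pi}p^2)$, which gives the bound on the number of nodes. Part 1 follows from Claims IV.1 and IV.4.

For part 2, consider a perfect code, and let $f$ be the function given by Claim IV.2. Fix $p\in\Pi$ and set
$$A_1=A_1^p,\qquad A_2=A_2^p,\qquad W=W^p,\qquad Y=S\setminus A^p .$$
Let $W_j=\{w_{ij}:i\in\mathbb Z_p\}$. For $i\ne0$ let $Y_i=\{w_{ij}:j\in\mathbb Z_p\}$, and let $Y_0$ be the rest of $Y$. Every set in (2) is a disjoint union of blocks:

- The sets $A_1\cup A_2$ and $W$ are blocks.
- The set $A_2\cup W_j$ consists of column $j$ and, by (T2), a perfect matching of $A_2\setminus\{b_j\}$.
- For $i\ne0$, the set $A_1\cup Y_i$ consists of row $i$ and a perfect matching of $A_1\setminus\{a_i\}$.
- The set $A_1\cup Y_0$ consists of row 0, perfect matchings of $A_1\setminus\{a_0\}$ and $T^*\setminus\{e_p\}$, and the blocks $W^q$ and $A^q$ for $q\in\Pi\setminus\{p\}$.

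By (F1), the block classes determine the classes for all these sets. Claim IV.3 therefore applies and gives $1/p\in\Lambda$. ∎

*Proof of Corollary IV.1.* For (a), take $\Pi=\{3\}$ and note that $1/3\notin\mathbb Z[1/2]$. For (b), take $\Pi=\{2,3\}$. For a prime power $q$, the ring $\mathbb Z[1/q]$ does not contain both $1/2$ and $1/3$.

For (c), let $\Lambda_0$ be the ring generated by 1 and the given probabilities. A field that is finitely generated as a ring is finite [15, Ch. 7, Exercise 6]. The quotient of $\Lambda_0$ by a maximal ideal therefore has some prime characteristic $p$, and so $1/p\notin\Lambda_0$. Take $\Pi=\{p\}$. Every code of the stated kind has $\Lambda\subseteq\Lambda_0$, so none is perfect. ∎

## V. Conclusions and open problems

With exact decoding and finitely many fair bits per node, perfect secrecy is available in every network of positive rate exactly when the coalition size is at most two. In that range, binary linear codes suffice, as in [1]. From three nodes on, some networks of positive rate have no perfect fair-bit code at all, and no other fixed finite-alphabet source works for every network.

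Theorem IV.1 restricts the probabilities used by a perfect code. It does not exclude every choice of probabilities. We do not know whether the network for $\Pi=\{3\}$ has a perfect code when its nodes may also roll three-sided dice, or may use unbounded rejection sampling. More generally, it is open whether positive rate with vanishing leakage always yields a perfect code once the distributions may be chosen to suit the network. The rate of Protocol IV.1 is exponentially small in the number of sources, and we have not tried to optimize it.
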